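\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{$\cX$--Armed Bandits beyond Weak Lipschitzness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $\cX$--armed bandits whose mean-payoff function is Lipschitz at a maximum with respect to a known dissimilarity, and elsewhere only H\"older with some exponent $\theta\le1$. In the weakly Lipschitz case, $\theta=1$, the strategy HOO has regret $\tilde O(n^{(d+1)/(d+2)})$, where the near-optimality dimension $d$ counts the balls \emph{contained in} the near-optimal sets. For $\theta<1$, existing bounds replace $d$ by a larger dimension $\bar d$, which counts the cells that \emph{meet} these sets. We show that in general the first rate is unattainable and the second can be improved polynomially. On a cube with packing dimension $D$, the minimax rates are governed, up to logarithmic factors, by
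\[
d_q=\min\bigl\{\bar d,\ \kappa_q\,d+(1-\kappa_q)D\bigr\},\qquad \kappa_q=\frac{\theta(D+q)}{D+\theta q},
\]
with $q=1$ for the cumulative regret and $q=2$ for the simple regret. They are attained by a strategy that searches cells for bad arms and knows none of $\theta$, $d$, $\bar d$. We also prove that HOO can be polynomially worse, and that when $d_2<d_1$ no strategy is optimal for both regrets.
\end{abstract}

\section{Introduction}

A gambler facing a continuum of arms can try only a few of them, and needs a reason to give up on the others. Smoothness provides one. If the mean payoff cannot fall quickly around its maximum, then a single bad arm proves that the maximum is not nearby. The regions that cannot be dismissed in this way are those in which \emph{all} arms are good.

Bubeck, Munos, Stoltz and Szepesv\'ari \cite{BMSS11} measured the difficulty of a problem by counting such regions. Their near-optimality dimension $d$ is the growth exponent of the number of disjoint $\eps$--balls contained in the set of $O(\eps)$--optimal arms. Their strategy HOO has regret $\tilde O(n^{(d+1)/(d+2)})$, where $\tilde O$ hides logarithmic factors. The bound is proved under an assumption called weak Lipschitzness, which has two parts. The first is smoothness at the maximum. The second requires the neighbors of any good arm to be good as well. Thanks to the second part, one arm represents a whole region, and bad arms never have to be looked for.

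In this paper we determine what happens when the second part is weakened. A region may then contain a bad arm that would settle its case, but that is hard to find. The gambler can look for it, or can go on exploring the region as if it contained the maximum. The best compromise gives new regret exponents.

\paragraph{Relation to the literature.}
Several works assume smoothness at the maximum only \cite{KSU19,Mun11,ALB14,GVM15,SKV19,BGV19}. In exchange they use a different count: up to details of the definitions, their dimension $\bar d$ counts the regions that contain \emph{some} good arm. The two counts are comparable under weak Lipschitzness, but not without it. Our contribution is threefold.
\begin{description}
\item[(i)] We prove that, as soon as the second part holds only with a H\"older exponent $\theta<1$ and $d<\bar d$, no strategy achieves the bound of \cite{BMSS11}. This remains so if the constant in the bound may depend on the environment.
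\item[(ii)] We give a strategy that matches our lower bounds up to logarithmic factors. It always achieves the rate given by $\bar d$, and it is polynomially better on every class, among those we consider, on which this is possible.
\item[(iii)] We show that HOO does not achieve this improvement, and that the simple and cumulative regrets are governed by different dimensions.
\end{description}
For instance, let $f$ be Lipschitz on $[0,1]$, fall at most quadratically from its maximum, and have $d=0$ with respect to $|x-y|^2$. Weak Lipschitzness would give a regret of order $\sqrt n$. The bounds based on $\bar d$ give $n^{3/5}$ in the worst case. The minimax rate is $n^{9/17}$.

\paragraph{Outline.}
\begin{enumerate}
\item Section~\ref{sec:setup} recalls the model.
\item Section~\ref{sec:HPE} describes the strategy, called HPE (\emph{hierarchical pessimistic elimination}).
\item Section~\ref{sec:main} states the assumptions, the upper bound, the matching lower bounds, and the lower bound for HOO.
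\item Section~\ref{sec:disc} works out an example and compares the results with earlier ones. All proofs are in the Appendix.
\end{enumerate}

\section{Problem setup}\label{sec:setup}

An environment assigns to each arm $x$ of a measurable space $\cX$ a reward distribution on $[0,1]$, with mean $f(x)$. We write
\[
f^*=\sup f,\qquad g=f^*-f,\qquad \cX_\eps=\{x: g(x)\le\eps\},
\]
and call $g(x)$ the \emph{gap} of $x$. In rounds $t=1,\dots,n$ a strategy pulls an arm $X_t$, chosen from the past observations, and receives a fresh reward from it. It then recommends an arm $Z_n$. Strategies may randomize and may depend on $n$. The \emph{cumulative regret} and the \emph{simple regret} are
\[
R_n=\sum_{t=1}^n g(X_t)\qquad\mbox{and}\qquad r_n=g(Z_n).
\]

\begin{remark}\label{rk:conv}
If $Z_n$ is drawn uniformly from $X_1,\dots,X_n$, then $\E[r_n]=\E[R_n]/n$. This is how simple regret bounds are obtained in \cite{BMSS11}.
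\end{remark}

A \emph{dissimilarity} is a function $\ell:\cX^2\to[0,\infty)$ that vanishes on the diagonal. Its open balls are the sets $\{y\in\cX:\ell(x,y)<\eps\}$. For $E\subset\cX$, we let $\cN(E,\ell,\eps)$ be the largest number of disjoint such balls of radius $\eps$ that are contained in $E$. The whole ball, and not only its center, must lie in $E$. This is \cite[Definition~4]{BMSS11}, as it is used in the proofs there and as restated in \cite[Section~2.2]{GVM15}.

A \emph{tree of coverings} is a family of measurable \emph{cells} $\cP_v$, indexed by the finite binary words $v$, with $\cP_\emptyset=\cX$ and $\cP_v=\cP_{v0}\cup\cP_{v1}$. The words are called nodes, and the length $|v|$ is the depth of $v$. Each node counts as its own ancestor and descendant. Two nodes are \emph{comparable} if one descends from the other.

\section{The Hierarchical Pessimistic Elimination (HPE) strategy}\label{sec:HPE}

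Like HOO, the strategy receives a tree of coverings and two numbers $\nu_1>0$ and $\rho\in(0,1)$. We set $\delta_j=\nu_1\rho^j$. It also receives the horizon $n\ge2$ and a mode $q$, equal to $1$ for the cumulative regret and to $2$ for the simple regret.

An arbitrary representative $x_v\in\cP_v$ is fixed for each node. HPE maintains an arm called the \emph{leader}, initially arbitrary, a lower bound $F$ on its mean payoff, initially $0$, and a set of \emph{discarded} nodes, initially empty. A node is \emph{alive} if it lies on an infinite path from the root that contains no discarded node. We let $S_j$ be the current number of alive nodes of depth $j$.

\paragraph{Tests.} To test an arm $x$ at depth $j$, pull it repeatedly. After $k$ pulls, let $\hat\mu$ be the average of these $k$ rewards and let $\xi_k=\sqrt{2(\ln n)/k}$. Stop as soon as
\begin{equation}\label{eq:stop}
\xi_k\le\delta_j/4\qquad\mbox{or}\qquad \hat\mu+\xi_k<F-\delta_j .
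\end{equation}
If at this point $\hat\mu-\xi_k>F$, make $x$ the leader and set $F=\hat\mu-\xi_k$. The test returns $\hat\mu+\xi_k$.

\paragraph{Sweeps.} For integers $i,j\ge0$, the sweep $(j,i)$ goes through the alive nodes $v$ of depth $j$. For each, it tests at depth $j$ the representatives of the $2^i$ descendants of $v$ of depth $j+i$. When all tests are over, it discards every $v$ for which \emph{at least one} test returned a value below $F-\delta_j$. A cell is thus judged by the worst arm found in it. The current \emph{price} of the sweep is
\[
\pi(j,i)=S_j\,2^i\rho^{-qj}.
\]

\paragraph{Main loop.} HPE repeats the following steps until $n$ pulls have been made, and then recommends the leader.
\begin{enumerate}
\item Among the sweeps not yet performed, select one of smallest price $\pi$.
\item If $q=1$, pull the leader $\lceil\pi\rho^{-J}\rceil$ times, where $J$ is the largest depth $j$ of a completed sweep $(j,i)$, and $J=0$ if there is none.
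\item Perform the selected sweep.
\end{enumerate}
If no node is alive, HPE pulls the leader until the end. Otherwise $\pi(j,i)\ge2^i\rho^{-qj}$, so that the minimum in the first step exists.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

The assumption on the tree is that of \cite{BMSS11}.
\begin{description}
\item[A1.] We have $\ell(x,y)\le\delta_{|v|}$ for all nodes $v$ and all $x,y\in\cP_v$. For some $\nu_2>0$, each cell $\cP_v$ contains an open ball of radius $\nu_2\rho^{|v|}$, and the balls of distinct nodes of the same depth are disjoint.
\end{description}
We put $D=\ln2/\ln(1/\rho)$, so that $2=\rho^{-D}$. Under A1, this is the packing dimension of $\cX$.

Fix $\theta\in(0,1]$, constants $L,C\ge1$, and exponents $0\le d\le\bar d\le D$. We denote by $\cF$ the class of environments that satisfy the following four conditions.
\begin{description}
\item[H1.] There is an arm $x^*$ such that $g(y)\le\ell(x^*,y)$ for all $y$.
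\item[H2.] For all $x,y$, we have $g(y)\le L\bigl(g(x)+\ell(x,y)^\theta\bigr)$.
\item[H3.] For all $\eps\in(0,\nu_2]$, we have $\cN(\cX_{c\eps},\ell,\eps)\le C\eps^{-d}$, where $c=4L\nu_1/\nu_2$.
\item[H4.] For all $j\ge0$, at most $C\rho^{-\bar dj}$ cells of depth $j$ meet $\cX_{3\delta_j}$.
\end{description}
Weak Lipschitzness is the inequality $g(y)\le g(x)+\max\{g(x),\ell(x,y)\}$. When the maximum is attained, it implies H1, and H2 with $\theta=1$ and $L=2$. Condition H3 is the near-optimality condition A3 of \cite{BMSS11}, with the same $c$. Condition H4 is of the type used in \cite{GVM15,SKV19,BGV19}, and is void when $\bar d=D$.

For $q\in\{1,2\}$ we define
\begin{equation}\label{eq:dq}
\kappa_q=\frac{D+q}{D/\theta+q}\,,\qquad d_q=\min\bigl\{\bar d,\ D-\kappa_q(D-d)\bigr\}.
\end{equation}
Then $d\le d_2\le d_1\le\bar d$. Both dimensions equal $d$ when $\theta=1$, and both tend to $\bar d$ as $\theta\to0$.

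\subsection{Upper bound for the regret of HPE}

\begin{theorem}[Regret bounds for HPE]\label{th:UB}
Under A1, there is a constant $\gamma$ such that for all $n\ge2$ and all environments in $\cF$,
\begin{align*}
\E[R_n]&\le\gamma\,n^{(d_1+1)/(d_1+2)}(\ln n)^3&&\mbox{in mode }q=1,\\
\E[r_n]&\le\gamma\,\bigl((\ln n)^3/n\bigr)^{1/(d_2+2)}&&\mbox{in mode }q=2.
\end{align*}
\end{theorem}

The theorem holds for any dissimilarity, and HPE uses none of $\theta,L,C,d,\bar d$.

The exponents can be understood as follows. Suppose that we search for bad arms down to accuracy $\Delta$. About $\Delta^{-d}$ cells survive. Searching one of them takes $\Delta^{D-D/\theta}$ tests, and a test costs $\Delta^{-1}$ in regret and $\Delta^{-2}$ in pulls. Refining the survivors to accuracy $\eps$ without further search takes $(\Delta/\eps)^D$ tests for each. The two costs balance when $\Delta=\eps^{\kappa_q}$, and their common value is then $\eps^{-(D-\kappa_q(D-d)+q)}$.

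\subsection{Minimax optimality}\label{sec:LB}

The lower bounds are proved in the setting of \cite[Example~2]{BMSS11}:
\[
\cX=[0,1]^m,\qquad \ell(x,y)=\|x-y\|^\alpha,
\]
where $\|\cdot\|$ is the supremum norm, and $m\ge1$ and $\alpha>0$ are arbitrary. The cells are the closed boxes obtained by halving the coordinates in turn. Then A1 holds with $\rho=2^{-\alpha/m}$, $\nu_1=2^\alpha$ and $\nu_2=4^{-\alpha}$, and $D=m/\alpha$. In the rest of this section we assume that
\[
\theta<1,\qquad \bar d>0,\qquad L\ge2^{2\alpha+1},\qquad C\ge C_0,
\]
where $C_0$ depends only on $m$, $\alpha$ and $L$.

\begin{theorem}[Uniform lower bounds]\label{th:LB}
There is $\gamma>0$ such that, for all sufficiently large $n$ and all strategies,
\[
\sup_\cF\E[R_n]\ge\gamma\,n^{(d_1+1)/(d_1+2)}\qquad\mbox{and}\qquad\sup_\cF\E[r_n]\ge\gamma\,n^{-1/(d_2+2)}.
\]
Moreover, for all integers $N\ge n$,
\begin{equation}\label{eq:tradeoff}
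\sup_\cF\E\bigl[r_n+R_n/N\bigr]\ge\gamma\,N^{-1/(d_1+2)}.
\end{equation}
\end{theorem}

Suppose that a strategy has the optimal cumulative regret up to logarithmic factors. Take $N$ in \eqref{eq:tradeoff} to be $n$ times a large power of $\ln n$. Up to logarithmic factors, its worst-case simple regret is then at least $n^{-1/(d_1+2)}$, whatever it recommends. Hence the two goals are incompatible when $d_2<d_1$.

The constant in \cite[Theorem~6]{BMSS11} may depend on the environment. This freedom does not change the exponents.

\begin{theorem}[Lower bounds on a single environment]\label{th:single}
For every sequence of strategies, one for each horizon, there is an environment in $\cF$ on which
\[
\limsup_{n\to\infty}\frac{\ln\E[R_n]}{\ln n}\ge\frac{d_1+1}{d_1+2}\,,
\]
and there is one on which $\limsup_n\ln\E[r_n]/\ln n\ge-1/(d_2+2)$.
\end{theorem}

\subsection{Lower bound for the regret of HOO}

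HOO averages the rewards of many arms in each cell, so one might hope that it notices the bad ones. The next result shows that in the worst case it gains nothing in the exponent from H3, even when $d=0$.

\begin{theorem}[Suboptimality of HOO]\label{th:HOO}
Let $m=1$ and $\bar d=D$. Run HOO on the dyadic tree with $\rho=2^{-\alpha}$, with any $\nu>0$ in place of $\nu_1$, and with any rules for choosing arms and breaking ties. For every $D'\in(0,D)$ and all sufficiently large $n$,
\[
\sup_\cF\E[R_n]\ge n^{(D'+1)/(D'+2)}.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Lipschitz functions with a quadratic maximum}

Take $\ell(x,y)=|x-y|^2$ on $[0,1]$, so that $D=1/2$. Every $1$--Lipschitz function satisfies H2 with $\theta=1/2$, and for these parameters the functions built in the Appendix are $1$--Lipschitz. With $d=0$ and $\bar d=D$ we find $d_1=1/8$ and $d_2=1/12$. The worst-case rates are as follows.
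\begin{center}
\begin{tabular}{lcc}
 & cumulative regret & simple regret\\ \hline
rate given by $d$ (unattainable) & $n^{1/2}$ & $n^{-1/2}$\\
minimax rate, attained by HPE & $n^{9/17}$ & $n^{-12/25}$\\
rate given by $\bar d$ & $n^{3/5}$ & $n^{-2/5}$
\end{tabular}
\end{center}
The cumulative regret of HOO is at least $n^{3/5-o(1)}$. The conversion of Remark~\ref{rk:conv} gives at best a simple regret of $n^{-8/17}$, which is not optimal.

The two regrets differ for the following reason. The arms that refute a cell can be hidden among arms that are mediocre, but not bad enough to refute anything. Searching among these takes the same time as before and causes much more regret.

\subsection{Relation to previous works}

\begin{itemize}
\item The closest work is \cite{BMSS11}. For $\theta=1$, Theorem~\ref{th:UB} gives its exponent, with a worse logarithmic factor.
\item The bounds of \cite{KSU19,ALB14,GVM15,SKV19,BGV19} do not need H2. Theorem~\ref{th:UB} improves their exponent whenever $\bar d>D-\kappa_q(D-d)$. Letting $\theta\to0$ in Theorem~\ref{th:LB} shows that H3 alone allows no improvement. Remark~\ref{rk:ex} gives fixed functions with $d=0$ and with $\bar d$ as close to $D$ as desired. On the other hand, the simple regret bounds of \cite{GVM15,SKV19,BGV19} do not require $\nu_1$ and $\rho$ to be known, while ours do.
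\item Potfer and Perchet \cite{PP26} refine the zooming bound for Lipschitz functions, and improve its exponent when the set of maximizers is large. The gain here has another source: our hard functions have a unique maximizer.
\item Excluding a neighborhood of a bad point goes back to Piyavskii \cite{Piy72}, and is used for finitely many arms in \cite{MCP14}. That optimism may neglect informative arms is known for finite structured problems \cite{LS17,JZ20}, and a conflict between the two regrets for finitely many arms is proved in \cite{BMS11}. Here both phenomena appear in the minimax exponent.
\item Our tests are a form of successive elimination \cite{EMM06}, and running the cheapest sweep first is in the spirit of Levin's universal search \cite{Lev73}. The lower bound builds on the needle-in-a-haystack argument of \cite{ACFS02,Kle04}, and nesting hard instances to obtain a single one follows \cite{Kle04,KSU19}. The additional ingredient is that the needle is revealed by the \emph{absence} of randomly placed holes, at all scales.
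\end{itemize}
We have not determined the logarithmic factors. HPE needs the horizon, or else the doubling trick.

\appendix
\section{Proofs}

Constants in $O(\cdot)$ and $\asymp$ may depend on the parameters of A1 and of $\cF$, but not on the horizon or the environment.

\subsection{Proof of Theorem~\ref{th:UB} (regret bounds for HPE)}

Given the past, the rewards of a test are independent with a common distribution. By Hoeffding's inequality and a union bound over the starting round and over $k\le n$, with probability at least $1-2n^{-2}$ we have $|\hat\mu-f(x)|\le\xi_k$ at all stages of all tests. The complementary event contributes at most $2/n$ to either regret. We work on the good event from now on. There, $F$ never exceeds the mean payoff of the leader.

\begin{lemma}\label{lem:sweep}
The root is always alive. After a sweep $(j,i)$, we have $F\ge f^*-3\delta_j/2$, and all arms tested for a node that the sweep did not discard belong to $\cX_{3\delta_j}$.
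\end{lemma}

\begin{proof}
Fix an infinite path whose cells contain $x^*$, and assume by induction that it is alive when the sweep starts. If $x$ lies in its cell of depth $j$, then $g(x)\le\delta_j$ by A1 and H1. Throughout a test of $x$ we thus have $\hat\mu+\xi_k\ge f^*-\delta_j$. Since $F\le f^*$, the path stays alive, and the test ends by the first condition in \eqref{eq:stop}. At its end $\hat\mu-\xi_k\ge f(x)-\delta_j/2\ge f^*-3\delta_j/2$, which proves the bound on $F$.

Now let $x$ be tested for a node that is not discarded. As $F$ never decreases, this test also ended by the first condition. Therefore $f(x)+\delta_j/2\ge\hat\mu+\xi_k\ge F-\delta_j\ge f^*-5\delta_j/2$.
\end{proof}

\begin{lemma}\label{lem:cost}
A test at depth $j$ makes $O(\rho^{-2j}\ln n)$ pulls and incurs regret $O(\rho^{-j}\ln n)$.
\end{lemma}

\begin{proof}
It makes at most $1+32(\ln n)/\delta_j^2$ pulls. This also gives the regret bound when $j=0$, and when $j\ge1$ and $g(x)\le5\delta_{j-1}$.

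Suppose that $j\ge1$ and $g(x)>5\delta_{j-1}$. Since $S_{j-1}\le S_j$, the sweep $(j-1,0)$ is always strictly cheaper than any sweep $(j,i)$, so it has been performed. Hence $F\ge f^*-3\delta_{j-1}/2$. Once $\xi_k\le g(x)/4$, we have
\[
\hat\mu+\xi_k\le f^*-g(x)/2<f^*-5\delta_{j-1}/2\le F-\delta_j,
\]
and the test stops. Its regret is thus at most $1+32(\ln n)/g(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:UB}]
Fix $\eps\in(0,1)$, and let $H$ be the smallest integer with $\rho^H\le\eps$.

\textbf{First step.} Consider any integers $i_0,\dots,i_H\ge0$. Say that a node of depth $j\le H$ \emph{passes} if, for every $k\le j$, the representatives of all depth-$(k+i_k)$ descendants of its ancestor of depth $k$ lie in $\cX_{3\delta_k}$. Let $N_j$ be the number of passing nodes of depth $j$, with $N_{-1}=1$, and let
\begin{equation}\label{eq:W}
W\ge\max_{0\le j\le H}\ 2N_{j-1}\,2^{i_j}\rho^{-qj}.
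\end{equation}
We claim that whenever HPE selects a sweep of price larger than $W$, all sweeps $(j,i_j)$ with $j\le H$ have been completed. Suppose that this holds at the depths below $j$. The ancestors of an alive node were alive during these earlier sweeps and were not discarded. By Lemma~\ref{lem:sweep}, it follows that $S_j\le2N_{j-1}$. The price of $(j,i_j)$ is then at most $W$, so this sweep has been completed too.

\textbf{Second step.} We show that \eqref{eq:W} can be met with $W=K\eps^{-(d_q+q)}$, for a constant $K\ge2$. If $d_q=\bar d$, take all $i_j=0$. Then $N_j\le C\rho^{-\bar dj}$ by H4, which suffices.

Otherwise let $h=\lfloor\kappa_qH\rfloor$. For $j\le h$, let $i_j$ be the smallest $i\ge0$ with $\delta_{j+i}^\theta\le\delta_j$. Then $2^{i_j}=O(\rho^{-j(D/\theta-D)})$. Let $v$ be a passing node of depth $j\le h$. Every $y\in\cP_v$ lies in the cell of a descendant $w$ of depth $j+i_j$, so by H2,
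\[
g(y)\le L\bigl(g(x_w)+\delta_{j+i_j}^\theta\bigr)\le4L\delta_j=c\,\nu_2\rho^j .
\]
The ball that A1 attaches to $v$ is thus contained in $\cX_{c\nu_2\rho^j}$, and H3 gives $N_j\le C(\nu_2\rho^j)^{-d}$. For $j>h$, take $i_j=0$ and use $N_j\le2^{j-h}N_h$. The maximum in \eqref{eq:W} is then
\[
O\Bigl(\rho^{h(D-d)}\bigl(\rho^{-h(D/\theta+q)}+\rho^{-H(D+q)}\bigr)\Bigr)=O\bigl(\eps^{\kappa_q(D-d)-(D+q)}\bigr),
\]
where we used $\rho^h\asymp\eps^{\kappa_q}$ and \eqref{eq:dq}. The last exponent is $-(d_q+q)$.

\textbf{Third step.} Only $O((\ln W)^2)$ sweeps can ever have a price of at most $W$.

Let $q=1$ and $\eps=n^{-1/(d_1+2)}$, so that $W=Kn\eps$. By Lemma~\ref{lem:sweep}, the leader has gap $O(\rho^J)$. Together with Lemma~\ref{lem:cost}, this shows that an iteration of price $\pi$ incurs regret $O(\pi\ln n)$. The iterations that precede the first price above $W$ therefore cost $O(W(\ln n)^3)$ in total. When such a price is selected, we have $J\ge H$ and $\pi\rho^{-J}\ge W/\eps\ge n$. The leader is then pulled until the end, at a cost $O(n\eps)$. This proves the first bound.

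Let $q=2$ and $\eps=K'((\ln n)^3/n)^{1/(d_2+2)}$. There is nothing to prove if $\eps\ge1$. By Lemma~\ref{lem:cost}, the iterations that precede the first price above $W$ make $O(W(\ln n)(\ln W)^2)$ pulls. This is less than $n$ if the constant $K'$ is large. Hence a sweep of depth $H$ is completed, and $r_n\le3\delta_H/2=O(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:LB} (uniform lower bounds)}\label{sec:proofLB}

The hard functions have a plateau that hides a small peak. Every sufficiently small dyadic cube contains a narrow hole, except for the cubes near the peak. The holes keep $d$ small. Each of them is placed at random inside a shallow basin, where pulls are costly.

\medskip\noindent\textbf{First step: the construction.} Put
\[
\beta=\alpha\theta,\qquad A=1+2(4c)^{1/\alpha},\qquad s_j=2^{-j},\qquad \sigma_j=(As_j)^{1/\theta}.
\]
Let $o$ be the center of $\cX$. A \emph{cube of level $j$} is a closed dyadic cube of side $s_j$ contained in $[1/4,3/4]^m$. Fix integers $l_0$ and $h_0$ such that $s_{l_0}\le\min\{1/8,(1-2^{-1/\alpha})/4\}$ and
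\[
As_j\le1/8,\qquad \sigma_j\le s_j/(32j^2)\qquad\mbox{for all }j\ge h_0 .
\]
This is possible because $\theta<1$. The construction depends on integers $l\ge l_0$ and $h\ge\max\{l,h_0\}$, and on a number $\eta\in(0,1/8]$. We write
\[
Q=o+[0,s_l]^m,\qquad V=s_l^m,\qquad \Delta=s_h^\alpha,\qquad \eps=\eta^\alpha .
\]
The cube $Q$ is the plateau. By the choice of $l_0$, for all $x\in\mathbb R^m$,
\begin{equation}\label{eq:far}
\|x-o\|\ge1/4\quad\mbox{implies}\quad 2\,\dist(x,Q)^\alpha\ge\|x-o\|^\alpha .
\end{equation}
Let $b(x)=\min\{\|x-o\|^\alpha,\,2\,\dist(x,Q)^\alpha\}$. Since $o\in Q$, we have $b(x)\ge\dist(x,Q)^\alpha$.

For $j\ge h$, let $\lambda_j=1/(16(j-h+1)^2)$, so that $\sigma_j\le\lambda_js_j/2$. For each cube $I$ of level $j\ge h$, let $M_I$ be the closed ball of radius $\lambda_js_j$ around the center of $I$. (From now on, radii and distances refer to $\|\cdot\|$.) Let $\omega_I$ be a point such that the ball of radius $\sigma_j$ around it lies in $I$. The \emph{basin} and the \emph{hole} of $I$ are the functions
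\[
\chi_I(x)=\bigl(\lambda_js_j-\dist(x,M_I)\bigr)_+^\alpha\,,\qquad \phi_I(x)=\bigl(\sigma_j-\|x-\omega_I\|\bigr)_+^\beta .
\]
Both vanish outside the interior of $I$, and the maximum of $\phi_I$ is $(As_j)^\alpha$.

Let $\chi=\sup_I\chi_I$, and let $\cZ$ be the set of interior points of $Q$ at which $\chi$ vanishes. The basins of level $j$ cover a fraction $(4\lambda_j)^m$ of $Q$, and $\sum_j4\lambda_j<1/2$. Thus $\cZ$ has volume at least $V/2$.

A cube $I$ of level $j\ge h$ is \emph{near} $z$ if $\dist(z,I)<As_j$. At most $(2A+2)^m$ cubes of each level are near $z$. For $z\in\cZ$ and $\omega=(\omega_I)$, define
\begin{align*}
G_{z,\omega}(x)&=\max\Bigl\{b(x),\ \min\{\|x-z\|^\alpha,\eps\},\ \chi(x),\ \sup_{I\text{ not near }z}\phi_I(x)\Bigr\},\\
G_\omega(x)&=\max\Bigl\{b(x),\ \eps,\ \chi(x),\ \sup_I\phi_I(x)\Bigr\}.
\end{align*}
These functions take values in $[0,1]$. To such a function $G$ we associate the Bernoulli environment with mean $3/4-G/4$. For $G=G_{z,\omega}$ the gap is $g=G/4$. The environment $G_\omega$ serves only for comparison.

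\medskip\noindent\textbf{Second step: the assumptions.}

\begin{lemma}\label{lem:member}
Suppose that $V\le2^m\Delta^{D-d}$ and $V\le\eps^{D-\bar d}$. There is $C_1$, depending only on $m,\alpha,L$, such that $G=G_{z,\omega}$ has the following properties.
\begin{enumerate}
\item[(a)] $G(x)\le2\|x-z\|^\alpha$ for all $x$. Moreover, $G(x)=\|x-z\|^\alpha$ in a neighborhood of $z$, and $G(x)=\|x-o\|^\alpha$ when $\|x-o\|\ge1/4$.
\item[(b)] $G^{1/\beta}$ is $\Lambda$--Lipschitz, where $\Lambda=2^{1/\alpha}/\theta$.
\item[(c)] For $r\le1/4$, the set $\{G\le4cr^\alpha\}$ contains at most $C_1r^{-\alpha d}$ disjoint open balls of $\cX$ of radius $r$.
\item[(d)] For $r\le2$, the $r$--neighborhood of $\{G\le12r^\alpha\}$ has volume at most $C_1r^{m-\alpha\bar d}$.
\end{enumerate}
Consequently the environment belongs to $\cF$. The same holds, for any interior point $z$ of $Q$, if the basins are omitted.
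\end{lemma}

\begin{proof}
(a) Since $z\in Q$, we have $b(x)\le2\|x-z\|^\alpha$, and $b$ vanishes around $z$. The function $\chi^{1/\alpha}$ is $1$--Lipschitz and vanishes at $z$, so $\chi(x)\le\|x-z\|^\alpha$. If $I$ is not near $z$ and $x\in I$, then $\phi_I(x)\le(As_j)^\alpha\le\|x-z\|^\alpha$. This gives the first two claims. The third follows from \eqref{eq:far} and $\eta\le1/8$.

(b) Each $\phi_I^{1/\beta}$ is $1$--Lipschitz. Each other term, raised to the power $1/\beta$, is the power $1/\theta$ of a $2^{1/\alpha}$--Lipschitz function with values in $[0,1]$.

(c) The set lies within distance $Ar/2$ of $Q$. If $r>s_h$, we compare volumes. Each ball has volume at least $r^m$, so their number is at most
\[
(s_l/r+A)^m\le2^m\bigl(Vr^{-m}+A^m\bigr),
\]
and $V\le2^m\Delta^{D-d}\le2^mr^{m-\alpha d}$.

If $r\le s_h$, the set lies in $[1/4,3/4]^m$. Choose $j>h$ with $s_j<r\le2s_j$. Each of the balls contains a cube $I$ of level $j$. This cube is near $z$, for otherwise $G(\omega_I)\ge(Ar/2)^\alpha>4cr^\alpha$. Hence there are at most $(2A+2)^m$ balls.

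(d) Let $K=2(12^{1/\alpha}+1)$. If $12r^\alpha<\eps$, the set lies within $12^{1/\alpha}r$ of $z$, and the volume is at most $(Kr)^m$. Otherwise we use that it lies within $12^{1/\alpha}r$ of $Q$. The volume is at most $2^m(V+(Kr)^m)$, and $V\le\eps^{D-\bar d}\le12^Dr^{m-\alpha\bar d}$.

Now H1 follows from (a), and H3 from (c). By (b),
\[
G(y)\le\bigl(G(x)^{1/\beta}+\Lambda\|x-y\|\bigr)^\beta\le(2\Lambda)^\beta\bigl(G(x)+\ell(x,y)^\theta\bigr),
\]
and $(2\Lambda)^\beta\le2^{2\alpha+1}$ because $\theta^{-\theta}\le2$. This is H2. Finally, a cell of depth $j$ has diameter at most $r=\delta_j^{1/\alpha}$ and volume $(r/2)^m$, so H4 follows from (d).
\end{proof}

\begin{remark}\label{rk:ex}
For $\alpha'>\alpha$, let $G$ be the maximum of $\|x-o\|^{\alpha'}$ and of the holes of the cubes not near $o$. The same arguments give H1--H3 with $d=0$, for suitable $L$ and $C$. For $j\ge h$, these holes cover less than half of the ball of radius $s_j$ around $o$. Hence $\cX_\delta$ has volume at least of order $\delta^{m/\alpha'}$, and H4 requires $\bar d\ge D-m/\alpha'$.
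\end{remark}

\noindent\textbf{Third step: the peak cannot be located.}
Draw $z$ uniformly from $\cZ$. For each cube $I$ of level $j\ge h$, draw $\omega_I$ uniformly from the ball of radius $\lambda_js_j/2$ around the center of $I$. All draws are independent. Note that $\phi_I$ then vanishes outside $M_I$.

\begin{lemma}\label{lem:info}
There is a constant $K$, independent of $l,h,\eta$, with the following property. Let $N$ and $W\ge0$ satisfy
\begin{equation}\label{eq:budget}
\eps^D+N\eps^{D+2}+W\Delta^{D/\theta+1}\le V/K .
\end{equation}
Then every strategy that makes at most $N$ pulls and recommends an arm $Z$ satisfies, in the random environment $G_{z,\omega}$,
\[
\PP\Bigl\{\sum_t\chi(X_t)>W\quad\mbox{or}\quad\|Z-z\|\ge\eta\Bigr\}\ge\frac12\,.
\]
\end{lemma}

\begin{proof}
Modify the strategy so that it halts and recommends $o$, instead of making a pull that would bring $\sum_t\chi(X_t)$ above $W$. It suffices to show that $\PP\{\|Z-z\|\ge\eta\}\ge1/2$ for the modified strategy.

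Since $G_\omega$ is the maximum of $G_{z,\omega}$, of $\eps\one{\|x-z\|<\eta}$ and of the holes near $z$,
\begin{equation}\label{eq:diff}
\bigl(G_\omega(x)-G_{z,\omega}(x)\bigr)^2\le\eps^2\one{\|x-z\|<\eta}+\sum_{I\text{ near }z}\phi_I(x)^2 .
\end{equation}
Let $\psi_z(x)$ be the expectation of the right-hand side over $\omega$. For a cube $I$ of level $j$ and a fixed $x$,
\begin{gather*}
\E\bigl[\phi_I(x)^2\bigr]\le(As_j)^{2\alpha}\Bigl(\frac{2\sigma_j}{\lambda_js_j}\Bigr)^m\one{x\in M_I},\qquad \one{x\in M_I}\le\frac{\chi(x)}{(\lambda_js_j)^\alpha}\,,\\
\PP\{I\text{ near }z\}\le\frac{2\bigl((2A+1)s_j\bigr)^m}{V}\,,\qquad \PP\{\|x-z\|<\eta\}\le\frac{2^{m+1}\eps^D}{V}\,.
\end{gather*}
At each level, $x$ belongs to at most one set $M_I$. Moreover, $1/\lambda_j$ is polynomial in $j-h$, so that
\[
\sum_{j\ge h}\lambda_j^{-m-\alpha}s_j^{\alpha+m/\theta}=O\bigl(s_h^{\alpha+m/\theta}\bigr)=O\bigl(\Delta^{D/\theta+1}\bigr).
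\]
Averaging over $z$, we obtain for every $x$
\begin{equation}\label{eq:psi}
\E\bigl[\psi_z(x)\bigr]=O\Bigl(\bigl(\eps^{D+2}+\chi(x)\Delta^{D/\theta+1}\bigr)\big/V\Bigr).
\end{equation}

Consider the event
\[
\mathcal E=\Bigl\{\sum_t\psi_z(X_t)\le\frac13\quad\mbox{and}\quad\|Z-z\|\ge\eta\Bigr\}.
\]
In the environment $G_\omega$, the pulls and the recommendation are independent of $z$, and $\sum_t\chi(X_t)\le W$. By \eqref{eq:psi} and Markov's inequality, $\mathcal E$ fails there with probability at most a constant times the left-hand side of \eqref{eq:budget} divided by $V$. We choose $K$ so that this is at most $1/4$.

It remains to change the environment. For fixed $z$, consider the strategy that aborts instead of making a pull that would bring $\sum_t\psi_z(X_t)$ above $1/3$. Its transcript determines whether $\mathcal E$ occurs. Let $P_{z,\omega}$ and $P'_{z,\omega}$ be the laws of this transcript in the environments $G_{z,\omega}$ and $G_\omega$. The Kullback--Leibler divergence between Bernoulli laws with means $p,p'\in[1/2,3/4]$ is at most $(p-p')^2/(p'(1-p'))\le\frac{16}3(p-p')^2$. By the chain rule,
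\[
\mathrm{KL}\bigl(P_{z,\omega},P'_{z,\omega}\bigr)\le\frac13\,\E_{P_{z,\omega}}\Bigl[\sum_t\bigl(G_\omega(X_t)-G_{z,\omega}(X_t)\bigr)^2\Bigr].
\]
The law $P_{z,\omega}$ does not depend on the points $\omega_I$ with $I$ near $z$. We may therefore average over these points inside the expectation. By \eqref{eq:diff}, the sum is then at most $\sum_t\psi_z(X_t)\le1/3$. The average divergence is thus at most $1/9$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/\sqrt{18}<1/4$. Hence $\mathcal E$ has probability at least $1/2$ in the environment $G_{z,\omega}$.
\end{proof}

\noindent\textbf{Fourth step: choice of the parameters.}
Fix $q\in\{1,2\}$ and $N\ge n$. Let $\eps=\zeta N^{-1/(d_q+2)}$, where $\zeta>0$ is a small constant. Let $l$ be the smallest integer $l\ge l_0$ with $V\le\eps^{D-d_q}$, so that $V\asymp\eps^{D-d_q}$. Let $h$ be the smallest integer $h\ge l$ with $\Delta\le\eps^{\kappa_q}$. For large $n$ we have $h\ge h_0$ and $\eta\le1/8$. We also have $N\eps^2\ge1$, because $d_q>0$.

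We check the hypotheses of Lemma~\ref{lem:member}. First, $V\le\eps^{D-\bar d}$ since $d_q\le\bar d$. Next, if $h=l$, then $V=\Delta^D\le\Delta^{D-d}$. If $h>l$, then $\eps^{\kappa_q}<2^\alpha\Delta$, so that $V\le\eps^{\kappa_q(D-d)}\le2^m\Delta^{D-d}$.

Take $W=N\eps$ if $q=1$, and $W=N\Delta$ if $q=2$. Since $\Delta^{D/\theta+q}\le\eps^{D+q}$, in both cases the left-hand side of \eqref{eq:budget} is at most
\[
3N\eps^{D+2}=3\zeta^{d_q+2}\eps^{D-d_q}.
\]
Thus \eqref{eq:budget} holds when $\zeta$ is small enough.

Recall that $g\ge\chi/4$, and that $g(x)\ge\eps/4$ when $\|x-z\|\ge\eta$. For $q=2$, the sum $\sum_t\chi(X_t)$ never exceeds $W$, because $\chi\le\Delta$. Lemma~\ref{lem:info} gives $\E[r_n]\ge\eps/8$, on average over $(z,\omega)$. With $N=n$, this is the bound on the simple regret. For $q=1$, the lemma and Markov's inequality give
\[
\frac{4\,\E[R_n]}{N\eps}+\frac{4\,\E[r_n]}{\eps}\ge\frac12\,,
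\]
which is \eqref{eq:tradeoff}. Taking $N=n$ and the recommendation of Remark~\ref{rk:conv} yields the bound on the cumulative regret. \qed

\subsection{Proof of Theorem~\ref{th:single} (lower bounds on a single environment)}

We treat the cumulative regret. The simple regret is handled in the same way, with $q=2$. Write $e=(d_1+1)/(d_1+2)$.

\medskip\noindent\textbf{First step: nesting.} We build continuous functions $G_k$, each with a unique zero $z_k$. Each equals $\|x-z_k\|^\alpha$ in a neighborhood of $z_k$, and satisfies $G_k\le a_k\|x-z_k\|^\alpha$ for some $a_k<4$. We start with $z_0=o$, $G_0=\|x-o\|^\alpha$ and $\tau_1=1$.

At stage $k\ge1$, let $E_k$ be the closed ball of radius $\tau_k/2$ around $z_{k-1}$. For $k\ge2$ we take $\tau_k\le\tau_{k-1}/2$ small enough that $E_k\subset E_{k-1}$, that $G_{k-1}=\|x-z_{k-1}\|^\alpha$ on $E_k$, and that $G_{k-1}\ge(\tau_k/2)^\alpha$ outside $E_k$. Two more smallness conditions appear below. We set $G_k=G_{k-1}$ outside $E_k$, and
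\[
G_k(x)=\tau_k^\alpha\,G_{z,\omega}\bigl(o+(x-z_{k-1})/\tau_k\bigr)\qquad\mbox{for }x\in E_k .
\]
Here $G_{z,\omega}$ is a member, still to be chosen, of the family built in Section~\ref{sec:proofLB} for some horizon $N=n_k$.

By Lemma~\ref{lem:member}(a), the two definitions agree on the boundary of $E_k$. The rescaling multiplies the Lipschitz constant in (b) by $\tau_k^{1/\theta-1}\le1$. Hence $G_k^{1/\beta}$ is $\Lambda$--Lipschitz.

We have $G_k\le2\|x-z_k\|^\alpha$ on $E_k$, by (a). Fix a ball around $z_{k-1}$, independent of $\tau_k$, on which $G_{k-1}=\|x-z_{k-1}\|^\alpha$. By \eqref{eq:far}, the same bound holds on the part of this ball outside $E_k$. Outside the ball, $\|x-z_{k-1}\|/\|x-z_k\|$ tends to $1$ uniformly as $\tau_k\to0$. So we can keep $a_k<4$, whatever member is chosen, by taking $\tau_k$ small.

\medskip\noindent\textbf{Second step: the regret.} The proof of Lemma~\ref{lem:info} applies to the rescaled family. Indeed, the compared environments coincide outside $E_k$, where we set $\chi=\psi_z=0$, and inside $E_k$ their differences are multiplied by $\tau_k^\alpha\le1$. The two lower bounds on the gap used in the fourth step are multiplied by $\tau_k^\alpha$. Hence, for every large $n_k$, some member satisfies $\E[R_{n_k}]\ge\gamma\tau_k^\alpha n_k^e$. We choose $n_k\ge k$ so large that this is at least $2n_k^{e-1/k}$, and we pick such a member.

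All later stages together change $G_k$ by at most $\tau_{k+1}^\alpha$ in supremum norm. For a fixed horizon, the expected regret in a Bernoulli environment is continuous for this norm. We take $\tau_{k+1}$ so small that the regret at horizon $n_k$ stays above $n_k^{e-1/k}$. The uniform limit $G_\infty$ of the $G_k$ then has the announced regret.

\medskip\noindent\textbf{Third step: the assumptions.} The points $z_k$ converge to some $z_\infty$, and $G_\infty\le4\|x-z_\infty\|^\alpha$, which gives H1. Property (b) passes to the limit, which gives H2.

It remains to check (c) and (d). Both concern a set $\{G_\infty\le Kr^\alpha\}$, with $K=4c$ or $K=12$. Let $k$ be the largest index with $Kr^\alpha<(\tau_k/2)^\alpha$, and $k=1$ if there is none. The set is contained in $E_k$. The ball $E_{k+1}$ has radius at most $K^{1/\alpha}r$. It therefore meets a bounded number of the balls in (c), and adds at most a constant times $r^m$ to the volume in (d). On $E_k\setminus E_{k+1}$, the function $G_\infty$ is a rescaled copy of some $G_{z,\omega}$. Lemma~\ref{lem:member} at radius $r/\tau_k$ bounds the remaining contributions by $C_1(r/\tau_k)^{-\alpha d}\le C_1r^{-\alpha d}$ and by $C_1\tau_k^m(r/\tau_k)^{m-\alpha\bar d}\le C_1r^{m-\alpha\bar d}$, respectively. Thus H3 and H4 hold, after enlarging $C_0$. \qed

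\subsection{Proof of Theorem~\ref{th:HOO} (suboptimality of HOO)}

We recall the strategy. After round $t$, let $T_v$ be the number of rounds in which a descendant of $v$ was played, and let $\hat\mu_v$ be the average reward of these rounds. Set
\[
U_v=\hat\mu_v+\sqrt{2(\ln t)/T_v}+\nu\rho^{|v|},\qquad B_v=\min\bigl\{U_v,\max\{B_{v0},B_{v1}\}\bigr\},
\]
with $U_v=B_v=+\infty$ if $T_v=0$. In the next round, HOO descends from the root, always to a child with the largest $B$--value, until it reaches a node never played. It plays this node by pulling an arm of its cell.

We use deterministic rewards. Two facts follow from the definitions.
\begin{description}
\item[(F1)] If the descent passes through $y$, and $y'$ is the sibling of an ancestor of $y$, then $B_{y'}\le U_y$. Indeed, $B$--values do not decrease along the descent.
\item[(F2)] If $g\le\delta$ on $\cP_v$, then $B_v\ge f^*-\delta+\sqrt{2(\ln t)/T_v}$. Indeed, this bounds from below the $U$--value of every descendant of $v$.
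\end{description}

\noindent\textbf{First step: the environment.} Fix an integer $a\ge2$ such that $D_a=(1-1/a)D>D'$, and an integer $p$ such that $\rho^p\le1/8$ and $A^\alpha\rho^p\le\nu/8$. Let
\[
K=(2^aA)^\alpha,\qquad J=a+2^p,\qquad k=a+p+J+\lceil4JK/\nu\rceil .
\]
Let $k_j$ be the largest integer with $2^{-k_j}\ge2\sigma_j$. Then $k_j\le j/\theta$ and $k_j-j\to\infty$. Fix $h\ge\max\{l_0,h_0\}$, independent of $n$, such that for all $j\ge h$,
\begin{equation}\label{eq:hlarge}
k_j-j\ge k\qquad\mbox{and}\qquad JK\rho^j\bigl(1+(j+p)/\theta\bigr)\le1 .
\end{equation}
Let $H=h+au$, where $u$ is the smallest positive integer such that
\begin{equation}\label{eq:H}
n\,2^{1-u(a-1)}\le\bigl((K+\nu)\rho^H\bigr)^{-2}.
\end{equation}
Then $\rho^H\asymp n^{-1/(D_a+2)}$, with constants that may now depend on $a$ and $\nu$.

We identify dyadic intervals with nodes, and use the function $G_{z,\omega}$ without basins, with $l=h$. For $I$ of level $j$, let $\omega_I$ be the center of the node $y(I)=I1^{k_j-j}$. The hole $\phi_I$ then vanishes outside the interior of $y(I)$. Let $z$ be the center of the node $v^*=Q0^{H+p-h}$, and let $\eta$ be half of its length. Then $\eps=\rho^{H+p+1}\le\nu\rho^H/8$. Since $V=\Delta^D$ and $\bar d=D$, Lemma~\ref{lem:member} shows that the environment is in $\cF$.

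\medskip\noindent\textbf{Second step: the holes barely lower the averages.} Call a node \emph{regular} if it consists of $Q$ followed by a word without $a$ consecutive ones. We claim that, at all times, every regular node $w$ of depth $j\le H$ satisfies
\begin{equation}\label{eq:U}
U_w\ge f^*+\nu\rho^j/2 .
\end{equation}

Suppose that the hole of a cube $I$ of level $i$ does not vanish on $\cP_w$. Then $y(I)$ and $w$ are comparable. So either $I$ descends from $w$, or $w=I1^{j-i}$ with $j-i<a$. In both cases $i>j-a$, and $y(I)$ is a descendant of $w$ of depth at least $j+k-a$. In particular, $g\le K\rho^j$ on $\cP_w$.

Call such a hole \emph{large} if $i<j+p$. There are at most $J$ large holes, and the others are bounded by $\nu\rho^j/8$. Among the nodes $y(I)$ of the large holes, let $\cY$ be the set of those that are maximal for inclusion. Call a descendant of $w$ \emph{clean} if it is comparable with no node of $\cY$. On the cell of a clean node, $g\le\nu\rho^j/8$.

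Fix $y\in\cY$ with $T_y\ge1$. Consider the last descent through $y$ so far, and the $T'=T_y-1$ earlier plays in the subtree of $y$. There are two cases.
\begin{itemize}
\item If the gaps of these plays sum to at most $\nu\rho^jT'/4$, then the total gap in the subtree of $y$ is at most $\nu\rho^jT_y/4+K\rho^j$.
\item Otherwise, since $|y|\ge j+p$, we had $U_y\le f^*-\nu\rho^j/8+\sqrt{2(\ln t)/T'}$ at the time of that descent. The path from $w$ to $y$ leaves aside at least $k-a$ siblings, with disjoint subtrees. At most $J$ of them are ancestors of a node of $\cY$. None is a strict descendant of such a node, by maximality of $y$. So at least $4JK/\nu$ of them are clean. By (F1) and (F2), the subtree of each clean sibling had already been played at least $T'$ times. Hence $T'\le\nu T_w/(4JK)$, and the total gap in the subtree of $y$ is at most $\nu\rho^jT_w/(4J)+K\rho^j$.
\end{itemize}
Every other play counted in $T_w$ took place at a clean node or at a strict ancestor of a node of $\cY$. There are at most $J(j+p)/\theta$ such ancestors, and each is played at most once. Summing and using \eqref{eq:hlarge}, the total gap in the subtree of $w$ is at most $\nu\rho^jT_w/2+1$. If $T_w\ge1$, then $t\ge2$, so that $1/T_w\le\sqrt{2(\ln t)/T_w}$. This proves \eqref{eq:U}.

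\medskip\noindent\textbf{Third step: the peak is rarely played.} Consider the nodes formed by $Q$ followed by $u$ blocks of length $a$, where each block ends in $0$ and the first one starts with $1$. There are $2^{u(a-1)-1}$ of them. They have depth $H$, and they and their ancestors below $Q$ are regular. At any time up to $n$, one of them, say $w$, has $T_w\le n2^{1-u(a-1)}$. By (F2) and \eqref{eq:H}, $B_w\ge f^*+\nu\rho^H$. Applying \eqref{eq:U} along the path from $Q1$ to $w$, we obtain
\[
B_{Q1}\ge f^*+\nu\rho^H/2 .
\]

The node $v^*$ descends from $Q0$, and $U_{v^*}\le f^*+\sqrt{2(\ln n)/T_{v^*}}+\nu\rho^H/8$. By (F1), its subtree is played $O(\rho^{-2H}\ln n)=o(n)$ times. Its strict ancestors account for at most $H+p$ further plays. All other plays have gap at least $\eps/4$. The regret is therefore at least a constant times $n\rho^H\asymp n^{(D_a+1)/(D_a+2)}$. Since $D_a>D'$, this concludes the proof. \qed

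\end{document}
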